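\documentclass[aps,prx,onecolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\makeatletter\renewcommand{\p@subsection}{}\makeatother

\begin{document}

\title{Exact capacity for robust storage of dense patterns in attractor neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recurrent network of $N$ graded neurons can hold about $N$ dense random patterns as fixed points, but a fixed point is a usable memory only if it withstands small disturbances. Cohen and Lengyel found that minimal-norm weights lose stability well before this capacity is reached. Here, we ask what the best possible weights can do. We consider any increasing, analytic, nonlinear activation function, and patterns whose entries are independent and identically distributed, with a positive density and finite moments. We give an explicit formula for a load $\alpha_*<1$ and prove that it is the exact threshold for storage with bounded susceptibility to small static errors. Above $\alpha_*$, the susceptibility of almost every pattern diverges in every network that stores the patterns, however its weights were chosen. With bounded weights, almost no pattern can then be exponentially stable with size-independent constants. Below $\alpha_*$, explicit bounded weights give almost every pattern a bounded susceptibility. For convex or concave activation functions, these patterns can also be made exponentially stable, provided the kinetics may include self-feedback and a matrix of relaxation rates. For log-normal rates and soft-rectified power laws of exponent at least one, $\alpha_*$ tends to $1/3$ for weakly modulated patterns and to $1$ for sparse-like ones.

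\vspace{3pt}
Significance statement: When memories in a model circuit become unstable, one may hope that a better learning rule would rescue them. For dense random patterns and smooth nonlinear neurons, we prove that there is a load beyond which no learning rule can keep memories robust to small errors, although they can still be stored. This load is computed exactly from the activation function and the distribution of firing rates.

\vspace{3pt}
\noindent associative memory $|$ storage capacity $|$ dynamical stability $|$ susceptibility $|$ random matrices
\end{abstract}

\maketitle

\noindent Attractor networks remember a pattern of activity by making it a fixed point to which nearby states return \cite{hopfield}. Their capacity therefore involves two requirements: the fixed points must exist, and they must resist perturbations. Existing theories of graded networks meet these requirements in different ways. Energy-based theories obtain stability from symmetric weights built by a prescribed rule \cite{hopfield,kanter,treves}. Gardner's theory optimizes over all weights, but only asks whether the fixed points exist \cite{gardner,schonsberg}. Numerical optimization of the weights can enforce both requirements, but does not show where the limit lies \cite{festa}.

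Cohen and Lengyel \cite{cohenlengyel} recently examined the stability of one Gardner solution, the one of minimal norm. Using simulations and an approximation by a Gaussian matrix ensemble \cite{cohen}, they found that dense patterns lose stability together, at a load below the classical capacity of one pattern per neuron. This leaves a basic question open. With $P$ patterns, the fixed-point equations leave $N(N-P)$ weights free. Is the lost capacity a defect of the minimal-norm rule, which these free weights could repair, or is it a price that every network pays?

Here, we show that every network pays a price, and we compute it. We measure robustness by the response of a stored pattern to small static errors. For smooth nonlinear neurons and dense patterns with independent entries, we find the exact load up to which this response can be kept bounded as the network grows. The upper bound assumes nothing about the norm, symmetry, sparsity or origin of the weights. It also limits exponential stability with bounded weights and size-independent constants. For convex or concave activation functions, the same load is attained by exponentially stable memories once the kinetics are optimized along with the weights.

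\section*{Network model and robust storage}

We consider $N$ neurons with voltages $v$ and rates $r=g(v)$, evolving as
\begin{equation}\label{eq:dyn}
\dot v=-v+W g(v)+b .
\end{equation}
The weights $W\in\R^{N\times N}$ and biases $b\in\R^N$ are arbitrary. A network \emph{stores} the patterns $v^1,\dots,v^P$ if each is a fixed point. The Jacobian at pattern $\mu$ is $J_\mu=-I+WD_\mu$, where $D_\mu=\diag g'(v^\mu)$.

The following assumptions hold throughout.
\begin{itemize}
\item The function $g$ is real-analytic and not affine, and $g'>0$.
\item The entries $v_i^\mu$ are independent and identically distributed (i.i.d.) on an open interval, possibly $\R$, where they have a continuous positive density.
\item The variables $v$, $g(v)$ and $g'(v)$ have finite moments of all orders.
\item $N\to\infty$ with $P/N\to\alpha\in(0,1)$.
\end{itemize}
As in Ref.~\cite{cohenlengyel}, $\av{\cdot}$ is the average over one pattern entry, and $\delta v=v-\av v$. The assumptions cover the dense model of that work, which has log-normal rates, a common threshold $b=-\theta\one$, and
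\begin{equation}\label{eq:family}
g(v)=\Big[\frac{\sigma}{\pi}\ln\big(1+e^{\pi v/\sigma}\big)\Big]^n,\qquad \sigma,n>0 .
\end{equation}

Suppose that small constant errors are added to the transmitted rates and to the biases. To first order, and up to signs, the resulting displacement of the rates and voltages of pattern $\mu$ is given by the matrix $Q_\mu$ below. We define the \emph{susceptibility} $\chi_\mu$ as its mean square:
\begin{equation}\label{eq:chi}
Q_\mu=\begin{pmatrix}D_\mu\\ I\end{pmatrix}J_\mu^{-1}\begin{pmatrix}W&-I\end{pmatrix},
\qquad \chi_\mu=\frac1N\|Q_\mu\|_\F^2 ,
\end{equation}
with $\chi_\mu=\infty$ if $J_\mu$ is singular. Thus $\chi_\mu$ is the squared recall error per neuron, per unit variance of independent errors. We call storage \emph{robust} if $\chi_\mu$ stays bounded as $N$ grows. This is a mild requirement: the standard robustness margin of feedback control bounds the operator norm of the same matrix \cite{doyle}.

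Susceptibility is a property of the fixed-point equations, whereas stability also depends on the kinetics. We therefore also consider the dynamics
\begin{equation}\label{eq:kin}
\frac{d}{dt}\big[v-w\,g(v)\big]=M\big[-v+Wg(v)+b\big],
\end{equation}
which have the same fixed points. The scalar $w$ is an instantaneous self-feedback, and $M$ is an invertible matrix of relaxation rates. Equation~\eqref{eq:dyn} is the case $w=0$, $M=I$. In the variable $v-wg(v)$, the Jacobian is $\cJ_\mu=MJ_\mu(I-wD_\mu)^{-1}$. We call a pattern \emph{$K$-stable} if $\|e^{t\cJ_\mu}\|\le Ke^{-t/K}$ for all $t\ge0$, where $\|\cdot\|$ is the operator norm.

\section*{Theory of capacity over all weight matrices}

Let $a=1/g'(v)$ be the inverse gain. Call $w\in\R$ \emph{admissible} if it lies outside the closure of the range of $a$; every $w<0$ is admissible. For admissible $w$, set $u=w+\av{(a-w)^{-1}}^{-1}$ and
\begin{equation}\label{eq:xy}
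x=\delta v-w\,\delta r,\qquad y=u\,\delta r-\delta v,\qquad \phi=-\frac{dy}{dx}=\frac{a-u}{a-w}.
\end{equation}
The function $\phi$ is bounded, and $u$ is chosen to make $\av\phi=0$. The critical load is
\begin{equation}\label{eq:alphastar}
\boxed{\ \alpha_*=\sup_{w\ \mathrm{admissible}}\alpha(w),\qquad
\alpha(w)=\frac{\av{y^2}}{\av{y^2}+\av{\phi^2}\av{x^2}}\ }
\end{equation}

\begin{theorem}\label{thm:upper}
We have $0<\alpha_*<1$. Let $\alpha>\alpha_*$, $K<\infty$ and $\epsilon>0$. With probability tending to one, every network $(W,b)$ that stores the $P$ patterns has $\chi_\mu\le K$ for at most $\epsilon P$ of them.
\end{theorem}

The network may be chosen after seeing the patterns, and its weights may be arbitrarily large. As long as it stores all the patterns, it cannot even protect a chosen one percent of them.

\begin{corollary}\label{cor:stable}
Let $\alpha>\alpha_*$, $K<\infty$ and $\epsilon>0$, and let $w$ be zero or admissible. With probability tending to one, every network of the form \eqref{eq:kin} with $\|W\|,\|M\|\le K$ that stores the patterns makes at most $\epsilon P$ of them $K$-stable. In particular, this holds for Eq.~\eqref{eq:dyn}.
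\end{corollary}

Indeed, $K$-stability gives $\|\cJ_\mu^{-1}\|\le K^2$, which bounds $J_\mu^{-1}=(I-wD_\mu)^{-1}\cJ_\mu^{-1}M$. Moreover, $\chi_\mu\le(1+\|D_\mu\|_\F^2/N)\|J_\mu^{-1}\|^2(1+\|W\|^2)$, and the first factor is bounded for all but $o(N)$ patterns by the law of large numbers.

Equation~\eqref{eq:alphastar} has a heuristic reading as a loop gain. In the variables of Eq.~\eqref{eq:xy}, a network is a linear map $S$ with $x^\mu=Sy^\mu$. If $w$ absorbs the feedback of each neuron onto itself, $S$ has no diagonal. The squared norm of a row of $S$ is then at least $\frac{\alpha}{1-\alpha}\av{x^2}/\av{y^2}$, as in the replica calculation of Ref.~\cite{cohenlengyel}. A perturbation passing through the neurons is multiplied by the centered gains $-\phi$. Its variance after one round trip is thus multiplied by at least
\begin{equation}\label{eq:loop}
\frac{\alpha}{1-\alpha}\,\frac{\av{x^2}}{\av{y^2}}\,\av{\phi^2},
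\end{equation}
which exceeds one exactly when $\alpha>\alpha(w)$.

This reading ignores two ways in which a network might do better. First, the weights could be tailored to the gains $D_\mu$ of the stored patterns. We show that the relevant averages are determined by noisy observations of the network that carry only $o(N^2)$ bits about the patterns, which is too little for such tailoring (Methods~\ref{m:sketch}). Second, strong local circuits could make the self-feedback depend on the neuron and on the pattern. We show that each neuron then still obeys a one-neuron inequality whose best constant is $\alpha_*$ (Methods~\ref{m:single} and \ref{m:population}). Methods~\ref{m:finish} combines these facts.

\section*{Weights that attain the capacity}

\begin{theorem}\label{thm:lower}
Let $\alpha<\alpha_*$. There are a constant $K$ and an explicit rule that, with probability tending to one, gives a network storing all $P$ patterns, with $\|W\|\le K$ and a common threshold $b=-\theta\one$, such that:
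\begin{enumerate}
\item[(a)] all but $o(N)$ patterns satisfy $\|Q_\mu\|\le K$, and hence $\chi_\mu\le K^2$;
\item[(b)] if $g$ is convex or concave, all but $o(N)$ patterns are $K$-stable under Eq.~\eqref{eq:kin}, for some admissible $w$ and some $M$ with $\|M\|,\|M^{-1}\|\le K$.
\end{enumerate}
\end{theorem}

Thus $\alpha_*$ is the exact capacity for robust storage. For convex or concave $g$, it is also the exact capacity for stability with size-independent constants in the class \eqref{eq:kin}. This includes Eq.~\eqref{eq:family} for every $n\ge1$.

The rule is a pseudo-inverse in the variables of Eq.~\eqref{eq:xy}. Let $X,Y\in\R^{N\times P}$ have entries $x(v_i^\mu)$ and $y(v_i^\mu)$. Up to corrections of small norm or bounded rank,
\begin{equation}\label{eq:rule}
S=XY^\dagger-\frac{\alpha}{1-\alpha}\frac{\av{xy}}{\av{y^2}}\,(I-YY^\dagger),
\qquad W=(I+S)^{-1}(wI+uS).
\end{equation}
The second term of $S$ removes its normalized trace. With $M=I+S$, the bulk of the Jacobian spectrum lies in a disk centered at $-1$, whose squared radius is Eq.~\eqref{eq:loop}. Pairing a trace-free linear map with a nonlinearity of zero mean slope is an idea from message-passing algorithms \cite{ma,cakmak}. There remains an outlier tied to the recalled pattern, analogous to $\lambda_{\rm mem}$ of Ref.~\cite{cohenlengyel}. In part (b) it is stabilized by choosing the threshold and speeding up the population-average mode. Appendix~\ref{app} gives the full rule and the proof.

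\section*{Dependence on pattern statistics}

Letting $w\uparrow0$ in Eq.~\eqref{eq:alphastar} gives a simple lower bound:
\begin{equation}\label{eq:w0}
\alpha_*\ge\frac{\Var(r-\av{g'}v)}{\Var(r-\av{g'}v)+\Var(g')\Var(v)} .
\end{equation}
The estimate $\alpha_{\rm S}^{\rm bulk}$ of Ref.~\cite{cohenlengyel}, when positive, is the squared correlation between $r$ and $r-g'(v')(v+\theta)$, where $v'$ is an independent copy of $v$. By the Cauchy--Schwarz inequality, it never exceeds the right side of Eq.~\eqref{eq:w0}. That estimate vanishes for many activation functions, whereas $\alpha_*$ is always positive.

\begin{proposition}\label{prop:limits}
Take $g$ from Eq.~\eqref{eq:family} with fixed $\sigma>0$ and $n\ge1$, and log-normal rates with mean one and coefficient of variation $\mathrm{CV}$. Then $\alpha_*\to1/3$ as $\mathrm{CV}\to0$, and $\alpha_*\to1$ as $\mathrm{CV}\to\infty$.
\end{proposition}

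The proof is in Methods~\ref{m:limits}. For weakly modulated patterns, robustness costs two thirds of the classical capacity, for all these exponents and smoothness values. For sparse-like patterns, the cost disappears. Their advantage, observed in Ref.~\cite{cohenlengyel} for one rule, therefore persists when the weights are optimal.

\section*{Discussion}

The gap between storing dense patterns and storing them robustly cannot be closed by a better choice of weights. Its size is fixed by single-neuron quantities. The transition keeps the all-or-none character reported for minimal-norm weights: below $\alpha_*$ almost all patterns can be robust, and above it almost none can. Since Theorem~\ref{thm:upper} covers all matrices, it also applies under Dale's law, without self-couplings, and to the outcome of any training procedure.

Several questions remain. Under the standard kinetics of Eq.~\eqref{eq:dyn}, we prove that $\alpha_*$ bounds the load for $K$-stability with bounded weights, but not that this bound is attained; other instabilities may occur earlier. Above $\alpha_*$, we do not exclude Jacobians that have stable eigenvalues together with diverging susceptibility. The construction in Theorem~\ref{thm:lower} allows self-couplings and weights of either sign, and we do not estimate its basins of attraction. Finally, the activity of every neuron is prescribed here. Hidden nonlinear neurons, or silent neurons with freely chosen subthreshold voltages, add freedom that our bound does not cover.

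\section*{Materials and methods}

We write $\tau(X)=N^{-1}\Tr X$ and $\|X\|_2^2=\tau(X^\T X)$ for matrices of any size. A scalar added to a matrix denotes a multiple of the identity, and $\preceq$ is the positive semidefinite order.

\subsection{Geometric form of the problem}\label{m:geometry}

The covariance matrix $\Sigma$ of $(r,v)$ is invertible because $g$ is not affine. Apply $\Sigma^{-1/2}$ to the rate--voltage pair of each neuron, and regard the state space as $\R^{2N}=\bigoplus_j\R^2$. The centered patterns become the columns $\xi^\mu$ of a $2N\times P$ matrix $\Xi$. Its $2\times1$ blocks are i.i.d., with mean zero and identity covariance. The unit normal to the activation curve is $\nu\propto\Sigma^{1/2}(a,-1)^\T$. Set
\[
A_\mu=\bigoplus_{j=1}^N\nu(v_j^\mu)\,\nu(v_j^\mu)^\T ,
\]
and let $B_0$ be the orthogonal projection whose kernel is the image of the graph $\{(r,Wr)\}$.

In these coordinates, $Q_\mu$ becomes the projection $Q$ onto $\ker A_\mu$ along $\ker B_0$. We have $A_\mu Q=0$, $B_0(1-Q)=0$, $Q=QB_0$ and $1-Q=(1-Q)A_\mu$. Multiplying out gives
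\[
(A_\mu+B_0)^{-1}=QQ^\T+(1-Q)(1-Q)^\T .
\]
If the patterns are stored, all differences $\xi^\mu-\xi^1$ lie in $\ker B_0$. Let $B$ be the orthogonal projection with kernel $\ker B_0+\R\xi^1$. Then $B\Xi=0$ and $\operatorname{rank}B\le N$. Since $B_0-B$ has rank at most one, for $\eta>0$
\begin{equation}\label{eq:reduce}
\tau\big[(A_\mu+B+\eta)^{-1}\big]\le C_\Sigma(1+\chi_\mu)+\frac1{\eta N}.
\end{equation}

\begin{proposition}\label{prop:main}
Let $\alpha>\alpha_*$. There is $c>0$ with the following property. Fix $\eta\in(0,1]$, and let $B$ be an orthogonal projection depending measurably on the patterns, with $B\Xi=0$ and $\operatorname{rank}B\le N$. Then the fraction of patterns with $\tau[(A_\mu+B+\eta)^{-1}]\le c\eta^{-1/3}$ tends to zero in probability.
\end{proposition}

This implies the main claim of Theorem~\ref{thm:upper}. Whenever a network violating the claim exists, select one and form its $B$; otherwise put $B=0$. The selection can be made measurable, because the violating condition is semialgebraic in $W$, $b$ and the values $v_i^\mu,g(v_i^\mu),g'(v_i^\mu)$. Choose $\eta$ with $c\eta^{-1/3}>C_\Sigma(1+K)+1$. By Eq.~\eqref{eq:reduce}, a violating network exists with vanishing probability.

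\subsection{An inequality for one neuron}\label{m:single}

\begin{lemma}\label{lem:single}
We have $0<\alpha_*<1$. For every $\beta_0>\alpha_*$ there is $C$ such that, for every unit vector $p\in\R^2$ and every $U=f\nu$ with $f$ a square-integrable function of $v$,
\[
|\av U|^2\le\beta_0\av{|U|^2}+C\Var(p^\T U).
\]
\end{lemma}

\begin{proof}
For admissible $w$, let $U_w=\Sigma^{1/2}(a,-1)^\T/(a-w)$. Direct computation gives
\[
(u-w)\,U_w=\Sigma^{1/2}(u,-1)^\T+\phi\,\Sigma^{1/2}(-w,1)^\T .
\]
The two constant vectors have squared lengths $\av{y^2}>0$ and $\av{x^2}$. Hence $|\av{U_w}|^2/\av{|U_w|^2}=\alpha(w)>0$. By Cauchy--Schwarz, this ratio is at most the top eigenvalue of $\av{\nu\nu^\T}$. That eigenvalue is less than one because $a$ is not constant.

Suppose the inequality fails. Then there are $p_k$ and $f_k$ with $\av{f_k^2}=1$ and $|\av{f_k\nu}|^2>\beta_0+k\Var(f_kp_k^\T\nu)$. The left side is at most one. Along a subsequence, $p_k\to p$ and $f_k\to f$ weakly in $L^2$. By weak lower semicontinuity, $U=f\nu$ satisfies $\av{|U|^2}\le1$ and $|\av U|^2\ge\beta_0$, and $p^\T U$ is constant. The constant is nonzero, since $U\ne0$ and $a$ has no atoms by analyticity.

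It follows that $U$ is a multiple either of $\Sigma^{1/2}(a,-1)^\T$ or of $U_w$ for some real $w$. In the second case $a$ never equals $w$: otherwise $\av{(a-w)^{-2}}=\infty$, because $a$ is smooth and the density is positive. So $w$ is admissible or is an endpoint of the range of $a$. By dominated convergence, $U$ is in every case an $L^2$ limit of multiples of $U_{w'}$ with $w'$ admissible; take $w'\to-\infty$ in the first case. Thus $|\av U|^2\le\alpha_*<\beta_0$, a contradiction.
\end{proof}

\subsection{An inequality for the population}\label{m:population}

From now on, $A=\bigoplus_j\nu_j\nu_j^\T$ is built from a new pattern, independent of everything else.

\begin{lemma}\label{lem:population}
For every $\beta\in(\alpha_*,1)$ there is $C$, independent of $N,\eta,\kappa$, with the following property. Let $\Omega$ be a deterministic symmetric matrix with $\eta\preceq\Omega\preceq\min(\kappa,2)$, where $\eta>0$. Define $\Lambda$ and $\vartheta$ by
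\[
\E(A+\Omega)^{-1}=(\Lambda+\Omega)^{-1},\qquad \vartheta=1-\E\,\tau\big[A(A+\Omega)^{-1}\big].
\]
Then $\tau[\Lambda(\Lambda+\kappa)^{-1}]\le\beta+C\vartheta/\sqrt{\kappa\eta}$.
\end{lemma}

\begin{proof}
Write $H=(A+\Omega)^{-1}$ and $\bar H=\E H$. From $(1+\Omega)^{-1}\preceq H\preceq\Omega^{-1}$ we get $0\preceq\Lambda\preceq1$. Also,
\[
\Lambda\bar H=\E[AH],\qquad \Lambda-\Lambda\bar H\Lambda=\Omega-\Omega\bar H\Omega=\E[A-AHA]\succeq0 .
\]
Let $(\lambda_k,e_k)$ be the eigenpairs of $\Lambda$, and put $q_k=\lambda_ke_k^\T\bar He_k$. Since $A$ is a projection of rank $N$, these identities give $q_k\in[0,1]$, $\sum_kq_k\le N$ and $\sum_k\lambda_k(1-q_k)=N\vartheta$. Let $m$ count the indices with $\lambda_k/(\lambda_k+\kappa)>\beta$. Splitting each term with weights $q_k$ and $1-q_k$,
\begin{equation}\label{eq:split}
\sum_k\frac{\lambda_k}{\lambda_k+\kappa}\le\beta N+m+\frac{N\vartheta}{\kappa}.
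\end{equation}

To bound $m$, let $F$ have these $m$ eigenvectors as columns, and let $\bar X$ have the corresponding columns $e_k/\lambda_k$. Define $X=H\bar H^{-1}\bar X$, $U=AX$ and $X^\circ=X-\bar X$. Then $\E X=\bar X$ and
\begin{equation}\label{eq:cell}
U+\Omega X=(\Lambda+\Omega)\bar X,\qquad\text{so}\qquad U=F-\Omega X^\circ .
\end{equation}
As $\E\Tr U^\T X\ge0$, we obtain $\E\Tr X^{\circ\T}\Omega X^\circ\le\Tr F^\T\bar X\le m(1-\beta)/(\beta\kappa)$. Using $\eta\preceq\Omega\preceq\kappa$,
\begin{equation}\label{eq:energy}
\E\|U\|_\F^2\le\frac m\beta,\qquad \E\|X^\circ\|_\F^2\le\frac{m}{\beta\kappa\eta}.
\end{equation}

Let a subscript $j$ select the two rows of neuron $j$, and let $\E_j$ average over $\nu_j$ alone. Eliminating the other neurons from Eq.~\eqref{eq:cell} shows that $U_j+\Omega_jX_j$ does not depend on $\nu_j$. Here $\Omega_j$ is a $2\times2$ Schur complement. It does not depend on $\nu_j$, and it satisfies $0\prec\Omega_j\preceq2$ and $H_{jj}=(\nu_j\nu_j^\T+\Omega_j)^{-1}$. Let $\epsilon_j$ be its smaller eigenvalue, with unit eigenvector $p_j$. Then
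\[
1-\nu_j^\T H_{jj}\nu_j=\frac1{1+\nu_j^\T\Omega_j^{-1}\nu_j}\ge\frac{\epsilon_j}3,
\qquad\text{so}\qquad \sum_j\E\epsilon_j\le3N\vartheta .
\]
Let $V_j$ be the variance of $p_j^\T U_j$ over $\nu_j$, summed over the columns. It is at most $\E_j\|U_j\|_\F^2$. Since $p_j^\T U_j+\epsilon_jp_j^\T X_j$ does not depend on $\nu_j$, it is also at most $\epsilon_j^2\,\E_j\|X_j^\circ\|_\F^2$. Take the geometric mean of the two bounds. H\"older's inequality with exponents $2,4,4$ and Eq.~\eqref{eq:energy} then give
\[
\sum_j\E\sqrt{V_j}\le(3N\vartheta)^{1/2}(m/\beta)^{1/2}(\kappa\eta)^{-1/4}.
\]
Fix $\beta_0\in(\alpha_*,\beta)$. Each column of $U_j$ is a multiple of $\nu_j$, so Lemma~\ref{lem:single} gives $\|\E_jU_j\|_\F^2\le\beta_0\E_j\|U_j\|_\F^2+CV_j$. Since $F_j=\E U_j$ and $\|F_j\|_\F^2\le2$,
\[
m=\sum_j\|F_j\|_\F^2\le\sum_j\|F_j\|_\F\,\E\|\E_jU_j\|_\F
\le m\sqrt{\beta_0/\beta}+C'\sqrt{Nm\vartheta}\,(\kappa\eta)^{-1/4}.
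\]
Hence $m\le C''N\vartheta/\sqrt{\kappa\eta}$. Insert this in Eq.~\eqref{eq:split} and use $\kappa\ge\eta$.
\end{proof}

\subsection{Decoupling the weights from the patterns}\label{m:sketch}

Fix $\eta\in(0,1]$ and $B$ as in Proposition~\ref{prop:main}. Put $G=(A+B+\eta)^{-1}$ and $G_\mu=(A_\mu+B+\eta)^{-1}$. We will condition on a noisy observation $\cS$ of $B$. Let $\E_A$ average over $A$ alone, let $\E_B=\E[\,\cdot\mid\cS,A]$, and let $\bar G=\E[G\mid\cS]$. Define $\Lambda(B)$ and $\Omega(A)$ by
\begin{equation}\label{eq:sub}
\E_AG=(\Lambda(B)+B+\eta)^{-1},\qquad \E_BG=(A+\Omega(A))^{-1}.
\end{equation}
Monotonicity of the inverse gives $0\preceq\Lambda(B)\preceq1$ and $\eta\preceq\Omega(A)\preceq2$. We write $X\approx X'$ if $\E\|X-X'\|_2^2\to0$. This relation is preserved by conditional expectations, products with bounded matrices, and inversion of matrices with bounded inverses.

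\begin{lemma}\label{lem:sketch}
There is a random variable $\cS$, a function of $B$ and independent noise, such that:
\begin{enumerate}
\item[(a)] the pattern array can be coupled to a copy that is independent of $\cS$ and differs from it in $o(N^2)$ entries on average;
\item[(b)] $\Lambda(B)\approx\Lambda_0:=\E[\Lambda(B)\mid\cS]$;
\item[(c)] $\Omega(A)\approx\Omega_0:=\E_A\Omega(A)$;
\item[(d)] $P^{-1}\sum_\mu\E|\tau G_\mu-\tau\bar G|\to0$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) are a form of subordination, as in free probability \cite{biane}; related freeness results for independent matrices are in Refs.~\cite{au,bbvh}. Reducing correlations by conditioning on a few observations is the idea of the pinning lemma and its Gaussian versions \cite{montanari,eldan,elalaoui}. The expansion of $\Lambda(B)$ below is of a type used in homogenization \cite{bourgain}.

\begin{proof}
We construct $\cS$ with two parameters, $k$ and $L$. We show that the normalized errors vanish when first $N\to\infty$, then $L\to\infty$, then $k\to\infty$. A diagonal choice then proves the lemma. In estimates involving $N$, constants may depend on $k,L,\eta$.

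A \emph{batch} consists of $B+Z_1,\dots,B+Z_k$, where the $Z_i$ have independent $\mathcal N(0,L^2/N)$ entries. With probability tending to one, all $\|Z_i\|\le3L$. Let $\cS_l$ consist of the first $l$ of a sequence of batches with independent noise. The matrices $G^{(l)}=\E[G\mid\cS_l,A]$ form a martingale, and $\|G\|_2^2\le2/\eta^2$. So some $l\in\{1,\dots,k\}$ satisfies
\begin{equation}\label{eq:pigeon}
\E\|G^{(l+1)}-G^{(l)}\|_2^2\le\frac2{k\eta^2}.
\end{equation}
Take $\cS=\cS_l$.

\emph{Part (a).} The relative entropy of $\cS$ given $B$, with respect to pure noise, is at most $k^2N^2/L^2$. This bounds the mutual information between $\cS$ and the patterns. Marton's inequality \cite{marton} states that a law with relative entropy $h$ to a product measure on $d$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{dh/2}$. Apply it conditionally on $\cS$, with $d=NP$. The expected fraction of differing entries is at most $(1+o(1))k/(L\sqrt{2\alpha})$.

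\emph{Estimators from one batch.} Let $\Gamma=1-(A+B+\eta)/3$, so that $0\preceq\Gamma\preceq1-\eta/3$. Let $\mathcal Q=1-\E_A$ center everything to its right, and put $A^\circ=\mathcal QA$. Then
\begin{equation}\label{eq:series}
G=\frac13\sum_{q\ge0}\Gamma^q,\qquad
\Lambda(B)=\E A-\frac13\sum_{q\ge0}\E_A\big[A^\circ(\mathcal Q\Gamma)^qA^\circ\big].
\end{equation}
For the second identity, write $G(\E_AG)^{-1}=1+X^\circ$, so that $\E_AX^\circ=0$ and $(A+B+\eta)(1+X^\circ)=\Lambda(B)+B+\eta$. Applying $\E_A$ gives $\Lambda(B)=\E A+\E_A[A^\circ X^\circ]$. Applying $\mathcal Q$ gives $3(1-\mathcal Q\Gamma)X^\circ=-A^\circ$. On square-integrable functions of $A$, the operator $\mathcal Q\Gamma$ has norm at most $1-\eta/3$, and the identity follows.

Truncating either series at $q=k$ costs at most $\delta_k=\eta^{-1}(1-\eta/3)^{k+1}$ in operator norm. Given a batch, define $\hat G$ and $\hat\Lambda$ by replacing $B$ with $B+Z_i$ in the $i$th factor $\Gamma$ of every retained term. Make these replacements one at a time. The change in the first series is then a bounded number of terms $XZ_iY$. The change in the second is a bounded number of terms $\E_A[XZ_iY]$ with $\E_AY=0$; here we move the earlier centerings into $X$ using $\E_A[X\mathcal QX']=\E_A[(\mathcal QX)X']$. In both cases $X$ and $Y$ are polynomials in $A$ whose matrix coefficients are independent of $Z_i$. The coefficients are bounded when $\|Z_1\|,\dots,\|Z_{i-1}\|\le3L$. Estimators of bounded quantities will be clipped to the known range, so the complementary event is negligible.

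\emph{Part (b).} Let primes denote evaluation at an independent copy of $A$. Gaussian integration gives
\[
\E_{Z_i}\big\|\E_A[XZ_iY]\big\|_\F^2=\frac{L^2}N\,\E_{A,A'}\big[\Tr(X^\T X')\Tr(YY'^\T)\big].
\]
The first trace is $O(N)$. The second has mean zero over $A$. Changing one block of $A$ changes $Y$ by a matrix of bounded rank and norm, so by the Efron--Stein inequality the second trace has variance $O(N)$. The whole expression is therefore $O(\sqrt N)$. Thus $\|\hat\Lambda-\Lambda(B)\|_2\le\sqrt2\delta_k+o(1)$ in probability. Since $\hat\Lambda$ can be computed from $\cS$, we get $\E\|\Lambda(B)-\Lambda_0\|_2^2\le2\delta_k^2+o(1)$.

\emph{Part (c).} For a coordinate vector $e$, let $s_e$ be the top eigenvalue of the covariance of $Ge$ given $(\cS_l,A)$, and let $f$ be a unit eigenvector for it. Build $\hat G$ from batch $l+1$, whose noise is independent of $f$. Each term $f^\T XZ_iYe$ is conditionally Gaussian with variance $O(1/N)$. So the expected variance of $f^\T Ge$ given $(\cS_{l+1},A)$ is at most $\delta_k^2+o(1)$, uniformly in $e$. By the law of total variance, $\E s_e\le\E|(G^{(l+1)}-G^{(l)})e|^2+\delta_k^2+o(1)$. Equation~\eqref{eq:pigeon} gives
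\begin{equation}\label{eq:iso}
\frac1N\sum_e\E s_e\le\frac2{k\eta^2}+2\delta_k^2+o(1).
\end{equation}
Now resample block $j$ of $A$, obtaining $A'$ and $G'$. Averaging the identity $G-G'=G(A'-A)G'$ yields
\[
\Omega(A')-\Omega(A)=(\E_BG)^{-1}\,\E_B\big[(G-\E_BG)(A'-A)(G'-\E_BG')\big]\,(\E_BG')^{-1}.
\]
The outer factors have norm at most $3$, and $A'-A$ has at most four nonzero entries. Centered random vectors $\zeta,\zeta'$ satisfy $\|\E\zeta\zeta'^\T\|_\F^2\le\|\operatorname{Cov}\zeta\|\,\E|\zeta'|^2$. Hence $\|\Omega(A')-\Omega(A)\|_\F^2\le C\eta^{-2}\sum_es_e$, where $C$ is absolute and the sum is over the two coordinates of neuron $j$. The Efron--Stein inequality and Eq.~\eqref{eq:iso} prove (c).

\emph{Part (d).} For each fixed value of $A$, the term $\tau(XZ_iY)$ is conditionally Gaussian with variance $O(N^{-2})$. When all $\|Z_i\|\le3L$, it is $O(1)$-Lipschitz in $A$ for the operator norm. The possible values of $A$ have nets of size $e^{O(N)}$ at any fixed precision. A union bound, using the first batch, gives $\sup_A|\tau\hat G-\tau G|\le2\delta_k+o(1)$ in probability. Hence the function $\psi(A)=\tau\E_BG$, which depends on $B$ only through $\cS$, satisfies
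\[
\E\sup_A|\tau G-\psi(A)|\le4\delta_k+o(1).
\]
In particular, $\psi(A_\mu)$ approximates $\tau G_\mu$. Changing one block changes $\psi$ by at most $2/(\eta N)$. By (a), we may therefore replace the $A_\mu$ with copies independent of $\cS$, at a vanishing average cost. For these copies, the Efron--Stein inequality shows that $\psi$ concentrates at $\E_A\psi=\tau\bar G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{m:finish}

Fix $\beta\in(\alpha_*,\alpha)$ and put $\bar\chi=\tau\bar G$. Below, $o(1)$ means convergence to zero in probability at fixed $\eta$.

Equation~\eqref{eq:sub} gives $\E_A[AG]=\Lambda(B)\E_AG$ and $\E_B[(B+\eta)G]=\Omega(A)\E_BG$. Average both given $\cS$ and add them. By Lemma~\ref{lem:sketch}(b,c), $1\approx(\Lambda_0+\Omega_0)\bar G$. Therefore
\begin{equation}\label{eq:consistent}
\bar G\approx(\Lambda_0+\Omega_0)^{-1},\qquad \bar G\approx\E_A(A+\Omega_0)^{-1}.
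\end{equation}

\emph{The storage constraint.} Let $\Lambda'=\Lambda_0+\eta$, $Y=\Lambda'^{1/2}\Xi/\sqrt N$ and $R=(YY^\T+\eta)^{-1}$. Since $B\Xi=0$,
\begin{equation}\label{eq:gardner}
\E_AG\approx(\Lambda'+B)^{-1}\succeq\Xi\,(\Xi^\T\Lambda'\Xi+\eta N)^{-1}\Xi^\T
=\Lambda'^{-1/2}(1-\eta R)\Lambda'^{-1/2}.
\end{equation}
The map $Y\mapsto R$ is Lipschitz in Frobenius norm. By Lemma~\ref{lem:sketch}(a) and the finite fourth moments, we may compute $\bar R=\E[R\mid\cS]$, up to $\approx$, as if $\Xi$ were independent of $\cS$.

This is the standard sample-covariance calculation \cite{silverstein}. Let $R_\mu$ omit column $y_\mu$ of $Y$. Then
\[
1-\eta R=\sum_\mu\frac{y_\mu y_\mu^\T R_\mu}{1+y_\mu^\T R_\mu y_\mu}.
\]
Quadratic forms in $y_\mu$ have variance $O(1/N)$, and so does $\tau(\Lambda'R)$. The denominators thus concentrate at $1+\zeta$, where $\zeta=\tau(\Lambda'\bar R)$. Taking normalized traces against arbitrary bounded $\cS$-measurable matrices gives $1-\eta\bar R\approx\alpha\Lambda'\bar R/(1+\zeta)$.

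Put $\kappa'=\eta(1+\zeta)/\alpha$ and $\kappa=\kappa'+\eta$. We have shown that $\eta\bar R\approx\kappa'(\Lambda_0+\kappa)^{-1}$. Multiplying by $\Lambda'$ and taking the trace,
\begin{equation}\label{eq:load}
\tau\big[\Lambda'(\Lambda_0+\kappa)^{-1}\big]=\alpha-\eta/\kappa'+o(1).
\end{equation}
Averaging Eq.~\eqref{eq:gardner} given $\cS$ and using Eq.~\eqref{eq:consistent},
\begin{equation}\label{eq:order}
(\Lambda_0+\Omega_0)^{-1}+\mathcal E\succeq(\Lambda_0+\kappa)^{-1}
\qquad\text{for some }\mathcal E\succeq0\text{ with }\mathcal E\approx0 .
\end{equation}
Since $\tau(1)=2$, Eq.~\eqref{eq:load} implies $\kappa'\tau[(\Lambda_0+\kappa)^{-1}]\ge1-o(1)$. Equation~\eqref{eq:order} implies $\bar\chi\ge\tau[(\Lambda_0+\kappa)^{-1}]-o(1)$. Together they give
\begin{equation}\label{eq:lowerload}
\frac1\kappa\le\frac1{\kappa'}\le\bar\chi+o(1),\qquad
\tau\big[\Lambda_0(\Lambda_0+\kappa)^{-1}\big]\ge\alpha-2\eta\bar\chi-o(1).
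\end{equation}

\emph{The neuronal constraint.} Inverting Eq.~\eqref{eq:order} gives $\Omega_0-\kappa\preceq(\Lambda_0+\Omega_0)\mathcal E(\Lambda_0+\Omega_0)$. By monotonicity of eigenvalues, the positive part of $\Omega_0-\kappa$ is $\approx0$. Let $\Omega$ be $\Omega_0$ with its eigenvalues capped at $\kappa$, so that $\Omega\approx\Omega_0$.

Apply Lemma~\ref{lem:population} to $\Omega$, conditionally on $\cS$. By Eq.~\eqref{eq:consistent}, its matrix $\Lambda$ satisfies $\Lambda\approx\Lambda_0$. Its parameter $\vartheta$ equals $1-\E[\tau(AG)\mid\cS]+o(1)$. Now $\tau(AG)+\tau(BG)+\eta\tau G=2$, and $\tau(BG)\le N^{-1}\operatorname{rank}B\le1$. Hence $\vartheta\le\eta\bar\chi+o(1)$. The lemma and Eq.~\eqref{eq:lowerload} give
\[
\alpha\le\beta+2\eta\bar\chi+C\eta^{1/2}\bar\chi^{3/2}+o(1),
\]
with $C$ independent of $\eta$. As $\alpha>\beta$, there is $c>0$, independent of $\eta\le1$, such that $\bar\chi>2c\eta^{-1/3}$ with probability tending to one. Lemma~\ref{lem:sketch}(d) transfers this to the stored patterns. This proves Proposition~\ref{prop:main} and Theorem~\ref{thm:upper}. \qed

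\subsection{Limits of pattern variation}\label{m:limits}

To prove Proposition~\ref{prop:limits}, write $r=e^{s\zeta-s^2/2}$ with $\zeta$ standard normal. Then $\mathrm{CV}^2=e^{s^2}-1$ and $\av{r^p}=e^{p(p-1)s^2/2}$.

For $s\to\infty$, use the bounds $g'\le Cr^{1-3/(4n)}$ and $|v|\le C(1+|\ln r|+r^{1/n})$. They give $\av{g'}\to0$, $\av{v^2}=O(\Var r)$ and $\av{g'^2}\av{v^2}=o(\Var r)$. The right side of Eq.~\eqref{eq:w0} therefore tends to one.

For $s\to0$, Taylor expansion gives $\Var(r-\av{g'}v)\sim\frac12\Var(g')\Var(v)$, because $g''>0$. So the right side of Eq.~\eqref{eq:w0} tends to $1/3$.

For the matching upper bound, let $a_0$ and $a_1\ne0$ be the values of $a$ and $da/dr$ at $r=1$. Admissible $w$ stay a fixed distance from $a_0$, and the following estimates are uniform in $w$. Put $\rho=|a_0-w|\av{\phi^2}^{1/2}$. On the event $E=\{|\zeta|\le s^{-1/4}\}$,
\[
a-a_0=a_1s\zeta+o(s),\qquad (a_0-w)\phi=(1+o(1))(a-u).
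\]
Comparing variances on $E$ gives $|a_1|s\le(1+o(1))\rho$. Since $\av\phi=0$ and $\Pr(E^c)\to0$, Cauchy--Schwarz gives $\av{(a-u)1_E}=o(\rho)$. Hence $u-a_0=o(\rho)$. Now
\[
y=(u-a_0)\,\delta r-\delta(v-a_0r),\qquad x=(a_0-w)\,\delta r+\delta(v-a_0r),
\]
and $\Var(v-a_0r)\sim a_1^2s^4/2$. Thus $\av{y^2}\le(\frac12+o(1))\rho^2s^2$ and $\av{\phi^2}\av{x^2}=(1+o(1))\rho^2s^2$. It follows that $\alpha(w)\le1/3+o(1)$. \qed

\appendix
\section{Construction of optimal networks}\label{app}

We prove Theorem~\ref{thm:lower}. Fix an admissible $w$ with $\alpha<\alpha(w)$. Bounds below hold with probability tending to one, with constants independent of $N$.

\emph{The rule.} Let $h=\phi$ if $\av{\phi x}\ne0$, and $h=y+\phi x$ otherwise. In both cases $h$ is centered. It is also nonzero: $y+\phi x=(u-w)(a\,\delta r-\delta v)/(a-w)$ vanishes identically only for affine $g$. If $g$ is convex or concave, then $\phi$ and $x$ are strictly monotone in $v$, so the first case applies.

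Put $\ell=y+\varepsilon h$ for a small $\varepsilon>0$. Let $X,Y,L$ be the $N\times P$ matrices of values of $x,y,\ell$, divided by $\sqrt N$. With $e=\one/\sqrt N$ and a number $\gamma\ne-1$, define $\bar X=[X,\gamma e]$, $\bar Y=[Y,e]$, $\bar L=[L,e]$, and
\[
\Pi=\bar Y(\bar L^\T\bar Y)^{-1}\bar L^\T,\qquad S=\bar X(\bar L^\T\bar Y)^{-1}\bar L^\T-c\,(1-\Pi).
\]
Then $S\bar Y=\bar X$. The constants $c$ and $\gamma$ are chosen below.

By exchangeability and Markov's inequality, it suffices to treat pattern $1$. Let $\Phi=\diag\phi(v^1)$. Let $X_0,Y_0,L_0$ contain patterns $2,\dots,P$ only, and build $S_0,\Pi_0$ from them by the same formulas. These matrices are independent of $v^1$.

\emph{Random-matrix facts.} We use three facts about fixed polynomials in $X_0,Y_0,L_0$, their transposes, and $\Phi$.

(i) Their normalized traces converge to the same limits as for Gaussian entries with the same covariance, and their norms are asymptotically at most the norms of the limiting operators. In the limit, $N\times N$ polynomials in the rectangular matrices are free from the diagonal matrices of functions of $v^1$.

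For traces, this is the moment method. For Gaussian norms, it is strong asymptotic freeness \cite{collins}, applied to corners of Gaussian orthogonal matrices. To transfer norms to our entries, the linearization theorem \cite{ht} reduces the claim to spectra of self-adjoint linear expressions with fixed matrix coefficients. We use the following result of Brailovskaya and van Handel \cite[Theorem 2.7]{bvh}. Let $Z$ be a sum of independent, centered, self-adjoint $d\times d$ matrices $Z_i$. Put $\sigma^2=\|\E Z^2\|$, $\sigma_*^2=\sup_{|p|=|q|=1}\E|p^*Zq|^2$ and $\bar R^2=\E\max_i\|Z_i\|^2$, and assume $\bar R\ln^3d\lesssim\sigma$. After adding any deterministic self-adjoint matrix, the spectra of $Z$ and its Gaussian counterpart have expected Hausdorff distance $O(\sigma_*\ln^{1/2}d+\bar R^{1/6}\sigma^{5/6}\ln d)$. Here we condition on $v^1$ and take one summand per pattern entry. Then $\sigma$ is of order one unless $Z=0$, while $\sigma_*=O(N^{-1/2})$ and $\bar R=O(N^{-1/4})$. So the distance vanishes.

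(ii) Let $T$ be an $N\times N$ polynomial, and let $f,f'$ be vectors of entrywise functions of $v^1$ with all moments finite. Then $N^{-1}f^\T Tf'-\tau[\diag(f)\,T\diag(f')]\to0$ in probability.

Indeed, the difference is $N^{-1}\sum_{i\ne j}f_iT_{ij}f_j'$. For a monomial with $m$ rectangular factors, its second moment is $N^{-m-2}$ times a sum of bounded terms. These are indexed by pairs of bipartite walks of length $m$ that together use each of their edges at least twice. A connected pair visits at most $m+1$ vertices. In a disconnected pair, neither walk traverses a tree exactly twice, because its endpoints differ; such a pair visits at most $m$ vertices. The second moment is thus $O(1/N)$.

(iii) If $s$ and $\varphi$ are $*$-free operators of trace zero, the spectral radius of $s\varphi$ is $\|s\|_2\|\varphi\|_2$ \cite[Proposition 4.1]{hl}.

The spectrum of $Y_0^\T Y_0$ stays in a compact subset of $(0,\infty)$ \cite{baiyin}, and $\|L_0-Y_0\|=O(\varepsilon)$. For small $\varepsilon$, a Neumann series therefore approximates $(L_0^\T Y_0)^{-1}$ by polynomials in norm. So (i) and (ii) extend to expressions containing $S_0$ and $\Pi_0$.

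\emph{The bulk.} Choose $c$ so that $\tau S_0\to0$. At $\varepsilon=0$, write $x=\lambda y+x'$ with $\av{x'y}=0$. In the Gaussian model $x'$ and $y$ are independent, and $\tau[(Y_0^\T Y_0)^{-1}]\to\alpha/[(1-\alpha)\av{y^2}]$. This gives $c=\alpha\lambda/(1-\alpha)$ and
\[
\|S_0\|_2^2\to\alpha\lambda^2+\frac{\alpha}{1-\alpha}\frac{\av{x'^2}}{\av{y^2}}+(1-\alpha)c^2
=\frac{\alpha}{1-\alpha}\frac{\av{x^2}}{\av{y^2}} .
\]
By (iii), the limit of $S_0\Phi$ has squared spectral radius equal to Eq.~\eqref{eq:loop}, which is less than one. By continuity of the limit of $\|S_0\|_2$, this persists for small $\varepsilon$. By (i), $\|(S_0\Phi)^m\|\le1/2$ for some fixed $m$. Hence
\[
\mathcal R(z)=(1+z+S_0\Phi)^{-1}=\sum_{q\ge0}\frac{(-S_0\Phi)^q}{(1+z)^{q+1}}
\]
converges uniformly and is bounded on $\operatorname{Re}z\ge0$.

\emph{The outliers.} Let $X_1,Y_1,L_1$ be the $N\times2$ matrices containing the column of pattern $1$ and the constant column of $\bar X,\bar Y,\bar L$. By (ii), the Schur complement $\Delta=L_1^\T(1-\Pi_0)Y_1$ tends to $(1-\alpha)\diag(\av{\ell y},1)$. So $S$ is well defined and bounded, with
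\[
S=S_0+(X_1-S_0Y_1)\Delta^{-1}L_1^\T(1-\Pi_0).
\]
To check this identity, note that both sides map $\bar Y$ to $\bar X$ and equal $-c$ on $\ker\bar L^\T$.

For $\varrho\in(0,1]$, let $M_0=1+(\varrho^{-1}-1)ee^\T$ and $\cJ=-M_0(1+S\Phi)$. Then $M_0^{-1}(z-\cJ)=\mathcal R(z)^{-1}+\mathsf U\mathsf V$, where
\[
\mathsf U=\big[X_1-S_0Y_1,\ e\big],\qquad
\mathsf V=\begin{pmatrix}\Delta^{-1}L_1^\T(1-\Pi_0)\Phi\\ -(1-\varrho)z\,e^\T\end{pmatrix}.
\]
Expand $\mathcal R$ and apply (ii) to the $3\times3$ matrix $\mathsf V\mathcal R\mathsf U$. After cyclic rotation, every trace containing $S_0$ has the form $\tau[(1-\Pi_0)(\Phi S_0)^qH]$ or $\tau[S_0(\Phi S_0)^{q-1}H]$, with $q\ge1$ and $H$ diagonal. Split $1-\Pi_0$ and $H$ into scalar and centered parts. Each resulting word is an alternating product of centered elements, so its trace vanishes by freeness. Only terms without $S_0$ survive. Uniformly on bounded subsets of $\operatorname{Re}z\ge0$,
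\[
\mathsf V\mathcal R\mathsf U\to\frac1{1+z}
\begin{pmatrix}c_0&\gamma c_1&c_1\\ c_2&0&0\\ 0&-(1-\varrho)\gamma z&-(1-\varrho)z\end{pmatrix},
\qquad c_0=\frac{\av{\ell\phi x}}{\av{\ell y}},\quad c_1=\frac{\av{\ell\phi}}{\av{\ell y}},\quad c_2=\av{\phi x}.
\]
Consequently $(1+z)^2\det(1+\mathsf V\mathcal R\mathsf U)$ tends to
\[
p(z)=(1+c_0+z)(1+\varrho z)-\gamma c_1c_2 .
\]

If $c_2\ne0$, then $h=\phi$, and $c_1\ne0$ for small $\varepsilon>0$. Choose $\varrho=1/(2+|c_0|)$, and choose $\gamma\ne-1$ with $p(0)>0$. All coefficients of the quadratic $p$ are then positive, so it has no zero with $\operatorname{Re}z\ge0$. The Woodbury formula bounds $(z-\cJ)^{-1}$ on the part of that half-plane where $|z|\le\|\cJ\|+1$. For larger $|z|$ the bound is immediate.

If $c_2=0$, take $\gamma=0$ and $\varrho=1$. Then $p(0)=\av{\ell h}/\av{\ell y}\ne0$ for small $\varepsilon>0$, so $\cJ^{-1}$ is bounded.

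\emph{Bounded weights.} The matrix $1+S$ maps $\bar Y$ to $\bar X+\bar Y$. The latter has columns $(u-w)\,\delta r^\mu/\sqrt N$ and $(1+\gamma)e$. Both matrices have singular values bounded above and away from zero. For the pattern columns this is Ref.~\cite{baiyin}, and by (ii) the distance of $e$ from their span tends to $\sqrt{1-\alpha}$.

Relative to these two ranges and their orthogonal complements, $1+S$ is block triangular, and its first diagonal block has a bounded inverse. Let $O$ be an orthogonal polar factor of the second diagonal block, extended by zero. Replace $S$ by $S+\varepsilon'O$, for a small fixed $\varepsilon'>0$. The second block now has all singular values at least $\varepsilon'$, so $(1+S)^{-1}$ is bounded. The identity $S\bar Y=\bar X$ is unchanged. The resolvent bounds above persist, because $\cJ$ changes by $O(\varepsilon')$ in norm.

Finally, set
\[
W=(1+S)^{-1}(w+uS),\qquad b=\av v\one-\av rW\one,\qquad M=M_0(1+S).
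\]
The matrices $W$, $M$ and $M^{-1}$ are bounded. Since $Se=\gamma e$, the bias $b$ is a multiple of $\one$. We have $(1+S)(-v+Wg(v)+b)=-x(v)+Sy(v)$, which vanishes at every pattern. Differentiating at pattern $1$ gives
\[
(1+S)J_1=-(1+S\Phi)(1-wD_1).
\]
The diagonal matrices $(1-wD_1)^{-1}$ and $D_1(1-wD_1)^{-1}$ have the bounded entries $a/(a-w)$ and $1/(a-w)$. Hence $J_1^{-1}$ and $D_1J_1^{-1}$ are bounded, and so is $Q_1$. This proves (a).

The same identity shows that $\cJ_1=\cJ$. When $c_2\ne0$, both $\cJ$ and its resolvent on $\operatorname{Re}z\ge0$ are bounded by a constant $K_0$. The resolvent is then bounded by $2K_0$ on $\operatorname{Re}z\ge-1/(2K_0)$. A contour integral gives $\|e^{t\cJ}\|\le Ce^{-t/(2K_0)}$, which proves (b). \qed

\end{document}
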